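# How Many Model Evaluations Do Distributional Shapley Values Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional values explain a probabilistic classifier through the probabilities with which each feature flips its prediction from one class to another. They are estimated by permutation sampling, at $n+1$ model evaluations per sample for $n$ features. We study how far this cost can be reduced. Let $I$ be the expected number of flips along a random permutation. We introduce the *sweep*, an adaptive procedure for any finite-valued game with shared noise. It gives unbiased estimates of all transition probabilities, each with variance at most its mean, from $O(I\log(4n/I)+\log^2 n)$ evaluations on average.

We then prove lower bounds. Consider games with $d\ge3$ classes and $I\le K$, where $\log n\le K\le n$, and a target total error $\eta K$, where $\eta$ is small and $d/\eta\le 2^{c\sqrt n}$ for an absolute constant $c$. Estimators that fix their coalition sizes in advance need $\Theta(n^2d^2/(K\eta^2))$ evaluations in the worst case, so permutation sampling is optimal among them. Unrestricted estimators need $\Theta(nd^2\log(4n/K)/\eta^2)$, and sweeps attain this rate.

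## 1 Introduction

Game-theoretic explanations attribute the output of a model to its input features by evaluating the model on coalitions of features. For large models, these evaluations dominate the cost of an explanation. Much work has therefore gone into estimating Shapley values from few of them (Castro et al., 2009; Jia et al., 2019; Mitchell et al., 2022; Musco & Witter, 2025).

Franceschi et al. (2024) proposed a richer explanation for probabilistic models. They share one source of noise among all coalitions and record how the sampled output changes when a feature is added. The resulting *distributional values* track flips that cancel in the standard Shapley value. Their transition probabilities are not linear in the model's probabilities, so estimators that rely on linearity do not carry over. The authors use Monte Carlo sampling of permutations, and suggest the permutation designs of Mitchell et al. (2022) as a route to improvement.

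In this work we show that this route gains at most a constant factor in the worst case, and that a different one can gain almost a factor of $n$. Shared noise makes marginal contributions sparse: only $I$ of the $n$ steps of a permutation change the prediction on average. The obstacle is that a flip may be undone a few steps later, which hides it from bisection. We overcome this by assigning each flip to the side on which the prediction is less stable, and searching for it from that side. No monotonicity or smoothness is assumed.

Section 3 builds the estimator. Section 4 gives the lower bounds, which match its cost up to a constant when $K\ge\log n$, including the logarithmic factor. Section 5 treats some model classes, and Section 6 discusses related work and limitations. Proofs are in the appendices.

## 2 Preliminaries

We write $\log$ for the binary logarithm and take $n\ge2$. A *stochastic game* with $d$ classes assigns a label $v(S,\varepsilon)\in[d]$ to each coalition $S\subseteq[n]$ and noise value $\varepsilon\sim\rho$. We regard this reparameterization as part of the game. In a *categorical game*,
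$$v(S,\varepsilon)=\arg\max_r\{\theta_{S,r}+\varepsilon_r\},$$
with logits $\theta_S\in\mathbb R^d$ and independent standard Gumbel variables $\varepsilon_r$.

The Shapley coalition structure is $p^i(S)=n^{-1}\binom{n-1}{|S|}^{-1}$ for $S\subseteq[n]\setminus i$. The distributional Shapley value of player $i$ is specified by the *transition probabilities*
$$q_i(s\to r)=\mathbb P_{S\sim p^i,\ \varepsilon\sim\rho}\big(v(S,\varepsilon)=s,\ v(S\cup i,\varepsilon)=r\big),\qquad s\ne r.$$
The overall importance of $i$ is $\iota_i=\sum_{s\ne r}q_i(s\to r)$. We call $I=\sum_i\iota_i\in[0,n]$ the *total importance*.

Let $\emptyset=C_0\subset\dots\subset C_n=[n]$ be the chain of prefixes of a uniformly random permutation. Step $l$ is a *flip* if $v(C_l,\varepsilon)\ne v(C_{l+1},\varepsilon)$. The set of predecessors of $i$ has law $p^i$, so $I$ is the expected number of flips.

*Permutation sampling* draws the noise and evaluates such a chain. For each $i$ and each transition, it produces an indicator with mean $q_i(s\to r)$.

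A *query* names $S$ and $\varepsilon$, and returns both $v(S,\varepsilon)$ and the full law of the payoff at $S$. Our upper bounds use only the label. Our lower bounds allow both answers, so they also cover estimators that integrate out the noise analytically.

## 3 The sweep estimator

Fix the noise and write $X(S)=v(S,\varepsilon)$. Suppose that $X(S)\ne X(S\cup i)$. To discover $i$ from $S$, we can add a whole block of players and split the block if the label changes. This works provided that the label of $S\cup i$ survives the addition of the other players in the block. Symmetrically, we can discover $i$ from $S\cup i$ by removing blocks, provided that the label of $S$ survives removals.

The safe block size thus depends on the endpoint that we have not yet found. We use instead the stability of the endpoint that we know, measured in the direction *opposite* to the search.

For $0\le k<n$, put
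$$h_k^+=\lfloor\log(n-k)\rfloor,\qquad h_k^-=\lfloor\log(k+1)\rfloor.$$

**Definition 3.1 (Persistence).** Let $|S'|=k+1$. Order the players outside $S'$ uniformly at random. The *upper persistence* $A(S')$ is the least $j\in\{1,\dots,h_k^+\}$ such that adding the first $2^j-1$ of them to $S'$ gives a label different from $X(S')$.

Let $|S|=k$. Order the members of $S$ uniformly at random. The *lower persistence* $B(S)$ is the least $j\in\{1,\dots,h_k^-\}$ such that removing the first $2^j-1$ of them gives a label different from $X(S)$.

Either variable is $\infty$ if there is no such $j$.

Once the starting label is known, drawing a persistence takes at most $\log n$ queries.

**Definition 3.2 (Splitting search).** The inputs are a base coalition $S$, a pool $U$ of players, and integers $0\le b\le h$ with $2^h\le|U|$.

1. Assign $2^h$ distinct players of $U$, uniformly at random, to the leaves of a complete binary tree. Leaves have height $0$. The label of a node is $X(S\triangle V)$, where $V$ is the set of players in its subtree.
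2. Query every node at height $b$. Recursively, query both children of every queried internal node whose label differs from $X(S)$.
3. Report a player if the label of its leaf differs from $X(S)$ and equals the labels of all its ancestors at heights $1,\dots,b$.

Every leaf that meets the condition in step 3 is reached in step 2.

**Definition 3.3 (Sweep).** For each $k=0,\dots,n-1$, do the following. All $2n$ searches are independent, and each draws its own noise $\varepsilon$.

- *Upward search*, launched with probability $2^{-h_k^+}$. Draw a uniform $S$ of size $k$ and draw $B=B(S)$. Run the splitting search with base $S$, pool $[n]\setminus S$, $h=h_k^+$ and $b=\min(B-1,h)$.
- *Downward search*, launched with probability $2^{-h_k^-}$. Draw a uniform $S'$ of size $k+1$ and draw $A=A(S')$. Stop if $A=\infty$. Otherwise run the splitting search with base $S'$, pool $S'$, $h=h_k^-$ and $b=\min(A,h)$.

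A reported player $i$ is recorded with the transition from the label without $i$ to the label with $i$. Let $N_i(s\to r)$ count these records.

For a given flip, the upward search succeeds exactly when $A\ge B$, and the downward search exactly when $A<B$. The two success probabilities are unknown, but they sum to one. The counts therefore need no reweighting.

**Example 3.4 (XOR).** Let $n=2$, and let the label be the parity of $|S|$. The upward search from $\emptyset$ sees equal labels at $\emptyset$ and $\{1,2\}$, so it misses both flips. The downward search with $k=0$ starts from a random singleton, finds $A=1$, and reports that player with $0\to1$. The upward search with $k=1$ reports a random player with $1\to0$. Each count has mean $1/2$, as required.

### 3.1 Properties

**Theorem 3.5.** *For every stochastic game with finitely many classes, a sweep has the following properties.*

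*(i) For every $i$ and $s\ne r$, $\mathbb E N_i(s\to r)=q_i(s\to r)$.*

*(ii) For every $i$ and every set $Z$ of transitions, $\sum_{z\in Z}N_i(z)$ is a sum of independent Bernoulli variables. In particular, its variance is at most its mean.*

*(iii) The expected number of queries is at most*
$$24\,I\log\frac{4n}{I}+2\log^2(4n),$$
*where the first term is zero if $I=0$.*

The procedure does not need to know $I$, and its cost bound does not involve $d$. Entry by entry, it satisfies the variance bound $q_i(s\to r)$ of a sampled permutation.

**Corollary 3.6.** *Let $\eta,\delta\in(0,1)$. The average of $\lceil3\eta^{-2}\ln(2n/\delta)\rceil$ independent sweeps estimates all $n$ overall importances to within $\eta$, with probability at least $1-\delta$.*

For bounded $I$ and fixed $\eta,\delta$, this takes $O(\log^3n)$ queries on average.

## 4 The limits of estimation

Let $\mathcal C(n,d,K)$ be the class of categorical games with $n$ players, $d$ classes and $I\le K$. We measure the error of the whole explanation by
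$$L(\hat q,q)=\sum_{i}\sum_{s\ne r}\big|\hat q_i(s\to r)-q_i(s\to r)\big|.$$
The zero estimate has error at most $K$, so we ask for error $\eta K$.

**Definition 4.1 (Query complexity).** Let $Q_{\rm ad}$ be the least $Q$ for which some randomized estimator makes at most $Q$ queries and achieves $\mathbb P(L\le\eta K)\ge2/3$ on every game in $\mathcal C(n,d,K)$.

Let $Q_{\rm obl}$ be the same quantity for *size-oblivious* estimators. These are estimators whose sequence of queried coalition sizes is determined by their internal randomness alone.

Every non-adaptive design is size-oblivious, including stratified and kernel-weighted designs with fixed allocations. So is every method that evaluates a fixed number of whole permutations, even if it chooses them adaptively.

**Theorem 4.2.** *There are absolute constants $c,c_1,c_2>0$ such that the following holds. Let $d\ge3$, $6\le K\le n$, $0<\eta\le c$ and $d/\eta\le2^{c\sqrt n}$. Then:*

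*(i)*
$$c_1\,\frac{nd^2}{\eta^2}\cdot\frac nK\ \le\ Q_{\rm obl}\ \le\ c_2\,\frac{nd^2}{\eta^2}\cdot\frac nK,$$
*and permutation sampling attains the upper bound.*

*(ii)*
$$c_1\,\frac{nd^2}{\eta^2}\log\frac{4n}K\ \le\ Q_{\rm ad}\ \le\ c_2\,\frac{nd^2}{\eta^2}\Big(\log\frac{4n}K+\frac{\log^2n}{K}\Big),$$
*and sweeps attain the upper bound.*

*If also $K\ge\log n$, the bounds in (ii) agree up to an absolute constant.*

In that range, the best possible worst-case saving over permutation sampling is
$$\Theta\Big(\frac{n/K}{\log(4n/K)}\Big).$$
When $K$ is proportional to $n$, no estimator saves more than a constant. Some restriction on $d/\eta$ is necessary, since $2^n$ queries determine a categorical game.

The hard games have their label changes concentrated in a window of coalition sizes. There, some features select a row of a hidden table, and the row names other features whose parity decides between two classes. A size-oblivious estimator rarely visits the window. An adaptive estimator can stay inside it, but receives only one bit per query, and the logarithm is the cost of identifying the features named in a row.

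## 5 Case studies

**Monotone binary classifiers.** Let $v(S,\varepsilon)=\mathbf 1\{\varepsilon\le\pi_S\}$, with $\varepsilon$ uniform on $[0,1]$ and $\pi_S$ increasing in $S$. Each chain flips at most once. Thus $I\le1$, and a sweep costs $O(\log^2n)$ queries on average.

**Forests as black boxes.** Suppose that the class probabilities are an average over trees of depth at most $t$, that each node tests one feature, and that absent features take fixed reference values. Shared Gumbel samples from two laws differ with probability at most twice their total variation distance (Angel & Spinka, 2019, Proposition 5). Here that distance is at most the fraction of trees whose leaf changes.

Draw $u$ uniformly from $[0,1]$, and put each player in $S$ independently with probability $u$. Then $S\setminus i\sim p^i$ for every $i$. A tree reaches different leaves at $S\setminus i$ and $S\cup i$ only if it tests $i$ on its path for $S$. Hence $I\le2t$, and a sweep costs $O(t\log n+\log^2n)$ queries on average, without access to the trees.

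**Banzhaf values and influences.** Include a uniform $Z\subseteq[n]$ in the noise, and sweep the game $S\mapsto v(S\triangle Z,\varepsilon)$. Reverse a recorded transition of $i$ whenever $i\in Z$. The set $(S\triangle Z)\setminus i$ is uniform, and the proof of Theorem 3.5(i) holds conditionally on the noise. The theorem therefore also holds for the Banzhaf structure, with $I$ its total importance. For a Boolean function, this estimates all influences at a cost governed by the total influence.

## 6 Conclusions

**Related work in XAI.** Distributional values and overall importance are due to Franceschi et al. (2024). To our knowledge, the guarantee of permutation sampling was the best general one available for them. The estimators of Jia et al. (2019) and Musco & Witter (2025) exploit the linearity of standard Shapley values. The lower bounds of Uribarri & Matakos (2026) concern the exact computation of those values.

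The closest algorithm is h-Shap (Teneggi et al., 2022). It splits groups of features hierarchically, and is exact under a multiple-instance assumption that rules out cancelling flips. Sweeps are unbiased without such an assumption.

**Related work in algorithms and statistics.** Recursive splitting comes from group testing (Hwang, 1972). Khot et al. (2015) used the persistence of a Boolean value along a random walk for monotonicity testing. Chakrabarty & Seshadhri (2019) combined walks with bisection to find a violating edge at a cost governed by total influence. Assigning each edge to one endpoint is a familiar device in sublinear graph algorithms (Eden et al., 2017). The new ingredient here is the pairing of opposite persistences, which gives every flip exactly its Shapley weight.

Ron et al. (2012) showed that estimating the total influence of a general Boolean function to a constant factor can require $\Omega(n/I)$ queries. This is consistent with Theorem 3.5, because the counts of different players may be strongly correlated.

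Our lower bound uses the paired perturbations and information bounds of communication-constrained estimation (Han et al., 2018; Acharya et al., 2020). We adapt them to an estimator that chooses how many bits to extract from each sample.

**Limitations.** For $K<\log n$, the bounds in Theorem 4.2(ii) differ by a factor of order $(\log n)/K$, which we have not removed. The lower bounds are worst-case statements. Better permutation designs may still help on particular models, and integrating out the noise can reduce the variance of a permutation well below $q_i(s\to r)$. We count model evaluations only, have not optimized constants, and report no experiments.

**Wrap up.** Shared noise makes the marginal contributions of a probabilistic model sparse whenever its total importance is small. Sweeps exploit this sparsity optimally in the range of Theorem 4.2 with $K\ge\log n$, while size-oblivious estimators cannot improve on permutation sampling by more than a constant.

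## References

- Acharya, J., Canonne, C., and Tyagi, H. Inference under information constraints I. *IEEE Trans. Inf. Theory*, 2020.
- Angel, O. and Spinka, Y. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, version of March 2019.
- Castro, J., Gómez, D., and Tejada, J. Polynomial calculation of the Shapley value based on sampling. *Comput. Oper. Res.*, 2009.
- Chakrabarty, D. and Seshadhri, C. Adaptive Boolean monotonicity testing in total influence time. *ITCS*, 2019.
- Eden, T., Ron, D., and Seshadhri, C. Sublinear time estimation of degree distribution moments. *ICALP*, 2017.
- Franceschi, L., Donini, M., Archambeau, C., and Seeger, M. Explaining probabilistic models with distributional values. *ICML*, 2024.
- Han, Y., Özgür, A., and Weissman, T. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.
- Hwang, F. K. A method for detecting all defective members in a population by group testing. *JASA*, 1972.
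- Jia, R. et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.
- Khot, S., Minzer, D., and Safra, M. On monotonicity testing and Boolean isoperimetric type theorems. *FOCS*, 2015.
- Mitchell, R., Cooper, J., Frank, E., and Holmes, G. Sampling permutations for Shapley value estimation. *JMLR*, 2022.
- Musco, C. and Witter, R. T. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*, 2025.
- Ron, D., Rubinfeld, R., Safra, M., Samorodnitsky, A., and Weinstein, O. Approximating the influence of monotone Boolean functions in $O(\sqrt n)$ query complexity. *ACM Trans. Comput. Theory*, 2012.
- Teneggi, J., Luster, A., and Sulam, J. Fast hierarchical games for image explanations. *IEEE TPAMI*, 2022.
- Uribarri, G. and Matakos, A. The price of exact Shapley values. arXiv:2612.00325, 2026.

## Appendix A. Proofs for Section 3

### A.1 Means and independence

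Condition on the noise. Fix $i$ and $S\not\ni i$ with $X(S)\ne X(S\cup i)$, and let $k=|S|$. Let $A=A(S\cup i)$ and $B=B(S)$ be independent draws.

The probability that the upward search with index $k$ is launched, has base $S$, and places $i$ on a leaf is
$$2^{-h_k^+}\binom nk^{-1}\frac{2^{h_k^+}}{n-k}=p^i(S).$$
Condition on this event. Remove $i$ from the player sets of its ancestors. The resulting sets form a uniformly random nested sequence in $[n]\setminus(S\cup i)$, with sizes $2^j-1$ for $1\le j\le h_k^+$. This sequence is independent of $B$.

The first height at which an ancestor's label differs from $X(S\cup i)$ therefore has the law of $A$, and $i$ is reported exactly when
$$A>\min(B-1,h_k^+).$$
Since $A\in\{1,\dots,h_k^+,\infty\}$, this is the event $A\ge B$, with the convention $\infty\ge\infty$.

For the downward search, regard its tree as drawn even if it stops. The probability that it is launched, has base $S\cup i$, and places $i$ on a leaf is
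$$2^{-h_k^-}\binom n{k+1}^{-1}\frac{2^{h_k^-}}{k+1}=p^i(S).$$
Now the ancestors of $i$ generate $B$, independently of $A$. A report occurs exactly when $A<\infty$ and $B>\min(A,h_k^-)$. Since $B\in\{1,\dots,h_k^-,\infty\}$, this is the event $B>A$.

The expected number of records of this flip is thus
$$p^i(S)\big[\mathbb P(A\ge B)+\mathbb P(B>A)\big]=p^i(S).$$
Pairs with equal labels are never recorded. Both searches have noise law $\rho$, so summing over $S$ and averaging over the noise proves (i).

The searches are independent, and each reports a given player at most once. This proves (ii).

### A.2 Number of queries

Let $\alpha_{k,j}$ be the probability, over the noise and the random chain, that some step $l$ with $|l-k|<2^{j+1}$ is a flip. Each flip is this close to fewer than $2^{j+2}$ indices $k$. Hence
$$\sum_{k=0}^{n-1}\alpha_{k,j}\le\min(n,\,2^{j+2}I).\tag{1}$$

Consider a launched search with index $k$ and tree height $h$. Its base, together with the coalition at any fixed tree node or persistence probe, has the law of two members of the random chain. This has two consequences.

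- A fixed node at height $j$ has a label different from that of the base with probability at most $\alpha_{k,j}$.
- For $j<h$, the search starts at height $b=j$ with probability at most $\alpha_{k,j}$. Indeed, this requires a changed label at distance $2^{j+1}-1$ below the base in an upward search, or at distance $2^j-1$ above the base in a downward search.

The search uses one query for its base and at most $\log n$ for persistence. It uses $2^{h-b}$ queries for the starting nodes, and at most two more for each node whose label differs from that of the base. Its expected cost is therefore at most
$$2+\log n+3\sum_{j=0}^h2^{h-j}\alpha_{k,j}.$$

Multiply by the launch probability $2^{-h}$, and sum over $k$ and both directions. In each direction the launch probabilities sum to
$$\sum_{u=1}^n2^{-\lfloor\log u\rfloor}\le1+\log n.$$
By (1), the total is at most
$$2\log^2(4n)+6\sum_{j\ge0}\min(n2^{-j},\,4I).$$
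The last sum vanishes if $I=0$. Otherwise, at most $1+\log(n/I)$ of its terms have $j\le\log(n/I)$, and the remaining terms sum to at most $2I$. The sum is thus at most $4I\log(4n/I)$, which proves (iii). ∎

### A.3 Proof of Corollary 3.6

Over $M$ sweeps, the number of records of $i$ is a sum of independent Bernoulli variables with mean $M\iota_i$ and variance at most $M$. Bernstein's inequality gives
$$\mathbb P(|\hat\iota_i-\iota_i|>\eta)\le2e^{-M\eta^2/3}.$$
A union bound over $i$ finishes the proof. ∎

## Appendix B. Proof of Theorem 4.2

The hypotheses give $2^{c\sqrt n}\ge3$, and hence $n\ge c^{-2}$. By taking $c$ small, we may assume that $n$ exceeds any given absolute constant.

### B.1 Upper bounds

Average $M=\lceil36nd^2/(K\eta^2)\rceil$ independent permutations or sweeps. Each entry is unbiased, with variance at most $q_i(s\to r)/M$. By Cauchy–Schwarz,
$$\mathbb EL\le\sum_{i,\,s\ne r}\sqrt{q_i(s\to r)/M}\le\sqrt{nd^2K/M}\le\eta K/6.$$
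Thus $\mathbb P(L>\eta K)\le1/6$. Permutations use $(n+1)M$ queries, which gives the upper bound in (i).

For sweeps, stop if the number of queries would exceed
$$6M\big[24K\log(4n/K)+2\log^2(4n)\big].$$
The function $x\log(4n/x)$ is increasing on $(0,n]$. By Theorem 3.5(iii) and Markov's inequality, stopping has probability at most $1/6$. This gives the upper bound in (ii).

If $\log n\le K\le\sqrt n$, then $(\log^2n)/K\le2\log(4n/K)$. If $K>\sqrt n$, then $(\log^2n)/K=O(1)$. The last assertion of the theorem follows.

### B.2 The hard games

Fix an even integer $m$ with $2\le m\le2\sqrt{n/K}$. Put
$$a=\Big\lfloor\frac n{m+1}\Big\rfloor,\quad w=\Big\lfloor\frac{K(m+1)}{16}\Big\rfloor,\quad D=\binom{d-1}2,\quad\gamma=2^{15}\eta,\quad R=\Big\lceil\frac{100m}{\gamma^2}\Big\rceil.$$
Using $m+1\le3\sqrt{n/K}$ and $6\le K\le n$, we obtain
$$1\le w\le\frac{3n}{16},\qquad a\ge\sqrt{n/6},\qquad\frac K{64}\le\frac{aw}n\le\frac K{16}.\tag{2}$$
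For small $c$, we also have $\gamma\le1/5$, $a\ge32$, and
$$DR\le nd^2/\eta^2\le n2^{2c\sqrt n}\le2^{a/8}.\tag{3}$$

**Players.** Choose disjoint sets $Y,G_1,\dots,G_a\subseteq[n]$ with $|Y|=a$ and $|G_g|=m$. Split each $G_g$ into $m/2$ ordered couples $(i^+,i^-)$.

**Addresses.** Create $DR$ rows, with $R$ rows for each unordered pair of classes in $\{2,\dots,d\}$. For each $j$, assign $\lfloor\binom aj/(DR)\rfloor$ of the $j$-subsets of $Y$ to each row, using no subset twice. The *address* of $S$ is the row assigned to $S\cap Y$, if there is one.

**Signs and table.** For each class pair and each couple, draw an independent uniform sign $\sigma_t\in\{-1,1\}$. The number of signs is
$$J=Dam/2\ge nd^2/54.$$
Given the signs, draw an entry $\tau_g(y)\in G_g$ independently for each row $y$ and each $g$. If $t$ indexes the class pair of $y$ and a couple $(i^+,i^-)$ of $G_g$, then
$$\mathbb P\big(\tau_g(y)=i^\pm\mid\sigma\big)=\frac{1\pm\gamma\sigma_t}m.$$

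**Window.** The interval $[n/4,3n/4]$ contains at least $\lfloor3n/(16w)\rfloor\ge3n/(32w)$ disjoint blocks of $w+1$ consecutive integers. Fix such a family and choose a block $W$ from it uniformly, independently of the signs and table.

**Labels.** Set $X(S)=1$ if $|S|\notin W$ or if $S$ has no address. Otherwise, let $y$ be its address and $r<s$ the class pair of $y$. Set $X(S)=r$ if $S$ contains an even number of $\tau_1(y),\dots,\tau_a(y)$, and $X(S)=s$ otherwise.

Let $q$ denote the transition probabilities of the deterministic game $X$. A chain enters and leaves the window once. Within it, a flip requires the next player to belong to $Y$ or to be one of the $a$ entries of the current row. This has conditional probability at most $2a/(n/4)$. By (2), the total importance of $X$ is at most
$$2+8aw/n\le2+K/2\le5K/6.$$

Now take the categorical game with logits $\Lambda e_{X(S)}$, where $e_r$ is the $r$-th basis vector. As $\Lambda\to\infty$, its transition probabilities converge to $q$. There are finitely many labelings $X$, so one finite $\Lambda$ makes the $L$-distance at most $\eta K\le K/6$ for all of them. These games belong to $\mathcal C(n,d,K)$, and each query to them can be answered from $X(S)$.

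An estimator satisfying Definition 4.1 therefore yields an estimator that queries $X$ at the same coalitions and satisfies
$$\mathbb P\big(L(\hat q,q)\le2\eta K\big)\ge2/3.\tag{4}$$
Let $\Theta$ consist of $W$ and the estimator's internal randomness. Let $\Pi$ be the sequence of answers, and $Q_W$ the number of queries whose size lies in $W$. We measure mutual information, written $\mathrm{MI}$, and relative entropy in nats.

### B.3 An accurate estimate reveals the signs

**Lemma B.1.** *Under (4), $\mathrm{MI}(\sigma;\Pi\mid\Theta)\ge J/50$.*

*Proof.* Fix $W$, a player $i\in G_g$ and a row $y$. Let $\omega$ be the probability under $S\sim p^i$ that $|S|,|S|+1\in W$ and that $S$ has address $y$. By symmetry, $\omega$ depends on neither $i$ nor $y$.

The size condition has probability $w/n$. Given any such size, $|S\cap Y|$ is hypergeometric, with mean in $[a/4,3a/4]$ and variance at most $a/4$. By Chebyshev's inequality, it lies in $[a/8,7a/8]$ with probability at least $1-16/a\ge1/2$.

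For $j$ in this range, $\binom aj\ge2^{a/8}\ge DR$ by (3). At least half of the $j$-subsets of $Y$ are then assigned to rows. Consequently,
$$\omega\ge\frac w{4nDR}.$$

For a class pair $\{r,s\}\subseteq\{2,\dots,d\}$, the construction gives
$$q_i(r\to s)+q_i(s\to r)=\omega\cdot\#\{\text{rows }y\text{ of }\{r,s\}:\tau_g(y)=i\}.$$
For a sign index $t$, let $\Delta_t$ be this quantity at $i^+$ minus its value at $i^-$. Define $\hat\Delta_t$ in the same way from $\hat q$. Let $\hat\sigma_t$ be its sign, with ties resolved as $+1$.

Given the signs, $\sigma_t\Delta_t/\omega$ has mean $2\gamma R/m$ and variance at most $2R/m$. Call $t$ *good* if $\sigma_t\Delta_t/\omega\ge\gamma R/m$. It fails to be good with probability at most $2m/(\gamma^2R)\le1/50$.

If $t$ is good and $\hat\sigma_t\ne\sigma_t$, then (2) gives
$$|\hat\Delta_t-\Delta_t|\ge\frac{\omega\gamma R}m\ge\frac{\gamma aw}{8nJ}\ge\frac{\gamma K}{512J}=\frac{64\eta K}J.$$
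Different indices $t$ involve disjoint entries of $q$. On the event in (4), at most $J/32$ good indices are therefore decoded wrongly.

The error probabilities $e_t=\mathbb P(\hat\sigma_t\ne\sigma_t)$ thus have average at most $1/3+1/32+1/50<2/5$. The signs are independent of one another and of $\Theta$. Data processing, followed by the inequalities of Fano, Pinsker and Jensen, gives
$$\mathrm{MI}(\sigma;\Pi\mid\Theta)\ge\sum_t\mathrm{MI}(\sigma_t;\hat\sigma_t)\ge\sum_t2\big(\tfrac12-e_t\big)^2\ge J/50.\qquad∎$$

### B.4 Each query reveals little about the signs

Put $\lambda=\ln(1+m/4)$. We first record an inequality. If $\nu,\pi$ are probability vectors with $0<\pi_i\le2/m$ for all $i$, then
$$\mathrm{KL}(\nu\|\pi)\ge\frac\lambda2\sum_i(\nu_i-\pi_i)^2.\tag{5}$$
Indeed, Taylor's formula gives
$$\nu_i\ln\frac{\nu_i}{\pi_i}-\nu_i+\pi_i=(\nu_i-\pi_i)^2\int_0^1\frac{(1-u)\,du}{\pi_i+u(\nu_i-\pi_i)}.$$
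The integral is at least $\frac12\int_0^{1/2}(2/m+u)^{-1}du=\lambda/2$. Summing over $i$ proves (5).

**Lemma B.2.** *For every estimator, $\mathrm{MI}(\sigma;\Pi\mid\Theta)\le25\gamma^2\,\mathbb E[Q_W]/\lambda$.*

*Proof.* Condition on $\Theta$, so that the estimator is deterministic. Let $P_\sigma$ be the law of $\Pi$ given $\sigma$, and let $\sigma^t$ be $\sigma$ with sign $t$ reversed. Independence of the signs and convexity of relative entropy give
$$\mathrm{MI}(\sigma;\Pi)\le\sum_t\mathrm{MI}(\sigma_t;\Pi\mid\sigma_{-t})\le\mathbb E_\sigma\sum_t\mathrm{KL}(P_\sigma\|P_{\sigma^t}).\tag{6}$$

*Reduction to one row.* Fix $\sigma$, and let $\mu^y_\sigma$ be the law of row $y$. A query outside the window, or without an address, has a known answer. Any other query returns one bit that depends on a single row.

The tables consistent with $\Pi$ therefore form a product set $\prod_yZ_y$. Since the rows are independent given the signs,
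$$\sum_t\mathrm{KL}(P_\sigma\|P_{\sigma^t})=\sum_y\mathbb E\sum_t\ln\frac{\mu^y_\sigma(Z_y)}{\mu^y_{\sigma^t}(Z_y)},\tag{7}$$
where expectations are taken given $\sigma$.

Fix $y$ and condition on all the other rows. The estimator now acts as a binary decision tree on row $y$, and $Z_y$ is the cell of the resulting partition that contains the row. Let $Q_y$ be the number of queries to this row within the window. The answer strings form a prefix code, so the entropy of $Z_y$ is at most $(\ln2)\,\mathbb EQ_y\le\mathbb EQ_y$.

Let $\pi^g$ be the law of $\tau_g(y)$, and $\nu^g$ its conditional law given $Z_y$. The entries of the row are independent, so
$$\sum_g\mathbb E\,\mathrm{KL}(\nu^g\|\pi^g)=\sum_g\mathrm{MI}(\tau_g(y);Z_y)\le\mathrm{MI}(\tau(y);Z_y)\le\mathbb EQ_y.\tag{8}$$

*Reversing a sign.* Only signs for the class pair of $y$ affect its law. Suppose that $t$ is such a sign, with couple $(i^+,i^-)$ in $G_g$. The likelihood ratio $\mu^y_{\sigma^t}/\mu^y_\sigma$ equals $1+\psi_t(\tau_g(y))$. The function $\psi_t$ is supported on this couple, has mean zero under $\pi^g$, and satisfies
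$$|\psi_t|\le\frac{2\gamma}{1-\gamma}\le\frac{5\gamma}2\le\frac12.$$
It follows that $\mu^y_{\sigma^t}(Z_y)/\mu^y_\sigma(Z_y)=1+x_t$, where
$$x_t=\sum_{i\in\{i^+,i^-\}}(\nu^g_i-\pi^g_i)\,\psi_t(i),\qquad\mathbb Ex_t=0,\qquad|x_t|\le\tfrac12.$$

We have $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. By Cauchy–Schwarz, (5) and (8), the contribution of row $y$ to (7) is at most
$$\mathbb E\sum_tx_t^2\le\frac{25\gamma^2}2\sum_g\mathbb E\|\nu^g-\pi^g\|_2^2\le\frac{25\gamma^2}\lambda\,\mathbb EQ_y.$$
Average over the other rows and sum over $y$, using $\sum_yQ_y\le Q_W$. Substituting in (6) and averaging over $\Theta$ proves the lemma. ∎

### B.5 Lower bounds

Lemmas B.1 and B.2 give, for an absolute constant $c'>0$,
$$\mathbb EQ_W\ge\frac{J\lambda}{1250\gamma^2}\ge c'\,\frac{nd^2}{\eta^2}\,\ln\Big(1+\frac m4\Big).\tag{9}$$

For (ii), take $m=2\lfloor\sqrt{n/K}\rfloor$. Then $\ln(1+m/4)$ is at least a constant multiple of $\log(4n/K)$. Since $Q\ge Q_W$, the lower bound follows.

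For (i), take $m=2$. Then $w\le3K/16$, so there are at least $n/(2K)$ disjoint windows. The sizes queried by a size-oblivious estimator are independent of $W$. Hence $\mathbb EQ_W\le2KQ/n$, and (9) gives
$$Q\ge\frac{c'\ln(3/2)}2\cdot\frac{n^2d^2}{K\eta^2}.\qquad∎$$
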